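# The Limits of Round Compression by Vertex Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi (arXiv 2017) gave an $O(\log n)$-approximation algorithm for minimum vertex cover that takes $O(\log\log n)$ rounds of *massively parallel computation (MPC)*. Each phase sends induced subgraphs to machines of near-linear memory and reduces the maximum degree to its square root.

We prove that this rate is optimal for *partitioning algorithms*, which read the graph by assigning each vertex to few machines per round. The assignments may be arbitrary and adaptive, and everything the machines read becomes public for free. Suppose that the memory is $\tilde O(n)$ and each vertex is assigned to polylogarithmically many machines. Then a polylogarithmic approximation to vertex cover or matching needs $\log\log n-\log\log\log n-O(1)$ rounds. This is tight in the model up to an additive constant, and it holds even if every round also provides an $\tilde O(n)$-bit linear sketch over $\mathbb F_2$. If every vertex may instead broadcast an arbitrary polylogarithmic-size message about its neighborhood in each round, then $\Omega(\log\log n)$ rounds are still necessary. The bounds are unconditional, but they do not apply to unrestricted MPC algorithms.

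## 1 Introduction

Czumaj et al. [10] introduced *round compression* to approximate maximum matching in $O((\log\log n)^2)$ MPC rounds with linear memory. Their method splits the vertices among the machines, and each machine simulates many steps of a local algorithm on its induced subgraph. Assadi [3] used it to obtain an $O(\log n)$-approximate vertex cover in $O(\log\log n)$ rounds. The approximation was later improved to $O(1)$ [4], $2+\varepsilon$ [12], and $2$ [9]. All of these algorithms partition the vertices, and none takes $o(\log\log n)$ rounds.

Super-constant lower bounds for general MPC algorithms face circuit complexity barriers [16], so existing lower bounds concern particular techniques. Approximate matching needs $\Omega(\log\log n)$ rounds when vertices only broadcast short messages [6], and $\Omega(\log\log n)$ passes in dynamic semi-streaming [5]. For sublinear memory, Azarmehr et al. [8] rule out a speed-up through better non-adaptive local algorithms. None of these results covers vertex partitioning with near-linear memory, where a single round can inspect about $n^{3/2}$ edges.

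We determine how far vertex partitioning can go. In each round of a *partitioning algorithm* with *memory* $s$ and *overlap* $\rho$, every vertex is assigned to at most $\rho$ machines. Each machine reads up to $s$ edges among its vertices and publishes all of them. Section 2 defines this model and its two extensions.

**Theorem 1.** *Let $s\ge n$, $\alpha\geq 1$, $r\ge1$, and $\Psi_r:=n^{1+1/(2^r-1)}$.*

1. *If an $r$-round partitioning algorithm with memory $s$ and overlap $\rho$ finds an $\alpha$-approximate vertex cover with probability at least $1/2$, then $\rho^2\alpha s\log^2 n=\Omega(\Psi_r)$.*
2. *If the algorithm may also use an $s$-bit $\mathbb F_2$-linear sketch in every round, then $\rho^2\alpha^2 s\log^3 n=\Omega(\Psi_r)$. The same holds for $\alpha$-approximate matching, with $\alpha^4$ in place of $\alpha^2$.*
3. *If $\alpha s\ge\Psi_r$, then an $r$-round partitioning algorithm with memory $O(s\log n)$ and overlap $O(\log^2 n)$ finds a $\max\{2,\alpha\}$-approximate vertex cover with high probability. For $\alpha=1$ it also finds a maximal matching.*

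For polylogarithmic overlap, parts 1 and 3 give the tradeoff between rounds, memory and approximation up to logarithmic factors. When $s/n$, $\rho$ and $\alpha$ are all polylogarithmic, parts 1 and 2 force $2^r=\Omega(\log n/\log\log n)$, that is,
$$r\ \ge\ \log\log n-\log\log\log n-O(1).$$
Part 3 with $s=n\log n$ attains this up to an additive constant. The degree schedule $n,n^{1/2},n^{1/4},\dots,4\log n$ of [3] has the same length, again up to an additive constant.

Known algorithms also perform local steps between partitions. For example, each phase of [3] ends with an exact degree test, which is not $\mathbb F_2$-linear. Our second theorem allows any step in which each vertex announces a short function of its neighborhood. It loses a constant factor in the number of rounds.

**Theorem 2.** *Let $n$ be sufficiently large, and let $B\ge\log n$ and $r\ge 1$ be integers with $B^{20\cdot 11^r}\le n$. No $r$-round partitioning algorithm with memory $Bn$, overlap $B$ and $B$-bit broadcasts finds a $B$-approximate vertex cover, or a $B$-approximate matching, with probability at least $1/2$.*

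Hence $\Omega(\log\log n)$ rounds are needed even for $B=2^{(\log n)^{0.99}}$. The algorithm of [3] belongs to this class with $B=O(\log^2 n)$, so its round complexity is asymptotically optimal in the class. We treat sketches and broadcasts separately and make no claim about algorithms that use both.

## 2 Preliminaries

**Notation.** Graphs are simple and have vertex set $V=[n]$, where $n$ is sufficiently large. A *pair* is a two-element subset of $V$, and $\mathsf{opt}(G)$ is the minimum vertex cover size. Logarithms are base two. We write $\mathbb H$, $\mathbb I$ and $\mathrm{TV}$ for entropy, mutual information and total variation distance.

**Partitioning algorithms.** There is a public board, which initially holds the random bits of the algorithm. In each round, the algorithm uses the board to choose *lists* $F_1,F_2,\dots$, each a sequence of distinct pairs. Let $U_j$ be the set of vertices that occur in $F_j$. Every vertex must belong to at most $\rho$ of the sets $U_j$.

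The *load* of machine $j$ consists of the first $s$ edges of $G$ on $F_j$, or all of them if there are fewer. All loads are written on the board. The output is any function of the final board. For matching, we may assume that the output is a set of disjoint pairs.

Listing all pairs inside $U_j$ gives the induced subgraphs of [3, 10]. Listing a sample of these pairs gives the subgraphs of [9]. Some bound on the overlap is necessary, because overlap $O(\sqrt n)$ suffices to publish the whole graph in one round.

We consider two extensions. In both, the additional step is chosen from the board at the start of the round.

* **Sketches.** The algorithm chooses a matrix over $\mathbb F_2$ with $s$ rows. Its product with the edge indicator vector $x$ of $G$ is written on the board. This supports primitives such as neighbor sampling and spanning forests [1].
* **Broadcasts.** Every vertex writes $B$ bits on the board. They may be any function of its entire neighborhood.

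**Probabilistic tools.** By the Chernoff bound, a sum of independent $[0,n]$-valued variables with total mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8n)}$. We use this in the following form. Throughout, $\sigma:=64s\ln n$.

**Fact 2.1.** *Consider a random digraph in which the out-neighborhoods of different vertices are independent. Suppose a fixed set of pairs carries at least $\sigma$ arcs in expectation. Then, with probability at least $1-n^{-8}$, at least $\sigma/4$ of these pairs carry an arc.*

Marton's inequality [15] says that a distribution $\nu$ and a product distribution $\mu$ on $n$ coordinates can be coupled to differ in at most $\sqrt{n\,\mathrm{KL}(\nu\|\mu)/2}$ coordinates in expectation. Here KL is measured in nats. Applying it to each value of $Z$ and using Jensen's inequality gives the following.

**Fact 2.2.** *Let $X=(X_1,\dots,X_n)$ have independent coordinates, and let $Z$ be jointly distributed with $X$, both with finite range. On an extended probability space there is a copy $\tilde X$ of $X$, independent of $Z$, with $\mathbb E|\{v:X_v\ne\tilde X_v\}|\le\sqrt{n\cdot\mathbb I(Z;X)}$.*

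## 3 A Lower Bound for Round Compression

We begin with an overview and a comparison with earlier techniques. We then define the hard distribution, prove the lower bounds of Theorem 1, and give the algorithm for part 3. The last subsection proves Theorem 2. Each lower bound is proved over a fixed input distribution, so by averaging we may assume that the algorithm is deterministic.

### 3.1 Overview of the Lower Bound

In our hard graph, every vertex generates its edges from a Pólya urn. Most vertices generate none, so there is a small vertex cover. However, no vertex can be ruled out quickly. After $q$ of its pairs have been examined, the next one is still an edge with probability at least about $\varepsilon/q$, where $\varepsilon\approx1/(\alpha\log n)$.

Suppose every vertex has $q$ examined pairs, and a machine examines $y$ new pairs at each of its vertices. The machine has at least $y$ vertices, so it meets about $\varepsilon y^2/q$ edges or more. Its memory therefore forces $y\lesssim\sqrt{sq/\varepsilon}$. For $s\approx n$ and $q=n/\Delta$, this is the step from $\Delta$ to $\sqrt\Delta$ made by a phase of [3]. The Cauchy–Schwarz inequality shows that treating the vertices unevenly does not help.

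A sketch depends on all pairs at once. We show that it can be replaced by examining a limited number of pairs, and that this number obeys the same recurrence.

Broadcasts require a different graph. It consists of layers of rapidly decreasing density, and the edges of one layer hide all sparser layers for one round. A small amount of information still leaks. We carry it through a round elimination argument as *advice*.

**Comparison with [2, 5, 6, 7].** These lower bounds embed many small, vertex-disjoint hard instances in a larger graph, and they rely on the transcript being short. A partitioning algorithm has a long transcript, and it can load a small instance onto one machine once that instance has been located. We therefore use random graphs that span the whole vertex set at every scale.

Section 3.5 borrows three ideas from [2, 6]: hiding important edges among fooling edges, resampling the fooling edges given a message, and keeping the fooling vertices few. It also uses rejection sampling from a public list, as in message compression [13]. The exponent $1+1/(2^r-1)$ appeared earlier for streaming maximal independent set [7].

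**Comparison with [11].** Dark and Konrad proved a one-pass bound of $\Omega(n^2/\alpha^2)$ for vertex cover in dynamic streams. For $r=1$ and polylogarithmic overlap, part 2 of Theorem 1 has the same form. The lexicographic ordering in Lemma 3.5 is adapted from their Augmented Bi-Index argument.

### 3.2 The Hard Distribution

Let $\varepsilon:=1/(1000\alpha\ln n)$. We assume $\varepsilon n\ge200$, $\rho\le n$ and $r\le\log n$, since otherwise parts 1 and 2 follow from $s\ge n$. Set $\eta:=0$ for vertex cover and $\eta:=1/n$ for matching.

> **The urn graph.** All random choices below are independent.
> 1. Each vertex $v$ draws $\theta_v\in[0,1]$ with density $\varepsilon z^{\varepsilon-1}$.
> 2. Each arc $v\to u$ is present with probability $\theta_v$. Each pair is *flagged* with probability $\eta$.
> 3. A pair is a *candidate* if it carries an arc or is flagged.
> 4. Each pair has a fair *coin*. The edges of $G$ are the candidates whose coin is $1$.

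**Claim 3.1.** *Condition on the status of $q$ arcs out of $v$, and let $h:=1/(q+2)$. Then $\mathbb E[\theta_v]\ge\varepsilon h$ and $\Pr(\theta_v\ge h/2)\ge\varepsilon/20$.*

*Proof.* If $k$ of the arcs are present, the conditional density is proportional to $z^{\varepsilon+k-1}(1-z)^{q-k}$. Its mean is $(\varepsilon+k)/(\varepsilon+q+1)\ge\varepsilon h$.

This distribution is stochastically increasing in $k$, so for the second statement we may take $k=0$. Splitting the range at $h$ gives
$$\int_0^1\varepsilon z^{\varepsilon-1}(1-z)^q\,dz\le h^\varepsilon+\frac{\varepsilon h^{\varepsilon-1}}{q+1}\le3h^\varepsilon .$$
The integral over $[h/2,h]$ is at least $(h/2)\,\varepsilon h^{\varepsilon-1}(1-h)^q\ge\varepsilon h^\varepsilon/(2e)$. The ratio is at least $\varepsilon/(6e)\geq\varepsilon/20$. ∎

Let $O$ be the set of vertices with an outgoing arc. Summing over the position of the first such arc,
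$$\mathbb E|O|\le n\sum_{q=0}^{n-2}\frac{\varepsilon}{\varepsilon+q+1}\le2\varepsilon n\ln n=\frac n{500\alpha}.\tag{1}$$
The set $O$ covers every unflagged edge.

### 3.3 Round Complexity on the Hard Distribution

To *expose* a pair is to reveal its two arcs and its flag, but not its coin. Let $q_v$ be the number of exposed pairs containing $v$, and define
$$h_v:=\frac1{q_v+2},\qquad\Phi:=\sum_v\frac1{h_v}=2n+2\cdot\#\{\text{exposed pairs}\}.$$
Within a round, $h_v$ and $\Phi$ denote the values at the start of that round. For the analysis, we run the algorithm together with the following process.

> **The exposure process in round $t$.**
> 1. Give each unexposed pair $uv$ weight $\varepsilon(h_u+h_v)$, and each exposed pair weight $0$. Let $Q_j$ be the shortest prefix of $F_j$ of weight at least $\sigma$, or all of $F_j$ if there is none. Let $Q:=\bigcup_jQ_j$.
> 2. *(Only with sketches.)* Let $A$ consist of all sketch rows of rounds $1,\dots,t$, and let $A_e$ be its column for the pair $e$. Call a pair *eligible* if it is unexposed and outside $Q$. Start with no *masks*, and scan the eligible pairs in uniformly random order. Expose $e$ if $A_e$ is outside the span of the columns of the current masks. If $e$ is exposed and is a candidate, it becomes a mask.
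> 3. Expose all of $Q$. Record $Ax$ and the restriction of $x$ to $Q$. Give machine $j$ the first $s$ edges on $Q_j$, instead of on $F_j$.

The *history* consists of the scanning orders, the exposed data and the recorded values. It determines the board of this modified execution. We first show that the recorded values reveal nothing further about the unexposed pairs.

**Lemma 3.2.** *Given the history after any round, the $\theta_v$ are independent, and each follows its prior conditioned on the exposed arcs out of $v$. Given also the $\theta_v$, the arcs, flags and coins of the unexposed pairs follow their prior distribution.*

*Proof.* Fix a possible history. It determines the matrix $A$, the sets $Q$ of all rounds, the exposed pairs and the masks. This history occurs exactly when both of the following hold:

(a) the scanning orders and the exposed arcs and flags have the specified values;

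(b) $Ax$ and the restrictions of $x$ to the sets $Q$ have the recorded values.

Conditioning on (a) alone gives the distribution in the statement. Now condition further on the $\theta_v$ and on all data of the unexposed pairs. By Bayes' rule, it suffices to show that the probability of (b) does not depend on these values.

The coins of the exposed pairs are still uniform, and (b) is a linear system in these coins. The unexposed pairs affect the system only through the vector $\sum_{e\text{ unexposed}}x_eA_e$. By step 2, this vector lies in the span of the columns of the last round's masks. Those masks are candidates, and they belong to none of the sets $Q$. Flipping a suitable subset of their coins therefore cancels the vector and affects no other equation. So the number of solutions does not depend on the vector. ∎

**Claim 3.3.** *With probability $1-o(1)$, the modified execution agrees with the true one.*

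*Proof.* Condition on the history before a round, and suppose $Q_j\ne F_j$. By Lemma 3.2 and Claim 3.1, the unexposed pairs of $Q_j$ carry at least $\sigma$ arcs in expectation. By Fact 2.1 and a Chernoff bound for the coins, $Q_j$ contains at least $\sigma/16\ge s$ edges with probability at least $1-2n^{-8}$. In that case machine $j$ receives its true load. There are at most $r\rho n\le n^3$ nonempty lists in total, so a union bound finishes the proof. ∎

The next two lemmas bound the progress made in one round.

**Lemma 3.4.** *Exposing $Q$ increases $\Phi$ by at most $\rho\sqrt{2\sigma n\Phi/\varepsilon}$.*

*Proof.* For $v\in U_j$, let $y_{j,v}\le|U_j|$ be the number of unexposed pairs of $Q_j$ containing $v$. The weight of $Q_j$ is at most $\sigma+1$, so $\sum_vy_{j,v}h_v\le2\sigma/\varepsilon$. Since $\sum_j|U_j|\le\rho n$, the increase is at most
$$\sum_{j}\sum_{v\in U_j}y_{j,v}\le\Big(\sum_{j}\sum_{v\in U_j}y_{j,v}^2h_v\Big)^{1/2}\Big(\sum_j\sum_{v\in U_j}\frac1{h_v}\Big)^{1/2}\le\Big(\frac{2\sigma}\varepsilon\cdot\rho n\Big)^{1/2}(\rho\Phi)^{1/2}.\qquad∎$$

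**Lemma 3.5.** *Given the history before a round, step 2 exposes at most $(40/\varepsilon)\sqrt{2rsn\Phi}$ pairs in expectation.*

*Proof.* All pairs in this proof are eligible. Generate the scanning order by giving each pair an independent uniform time in $[0,1]$. At every moment, the columns of the masks span the columns of all candidates scanned so far. Hence $e$ is exposed with probability $\int_0^1\varphi_e(z)\,dz$, where
$$\varphi_e(z):=\Pr\big(A_e\notin\mathrm{span}\{A_f: f\ne e\text{ is a candidate of time less than }z\}\big).$$

Fix $z$. Put $\beta:=\varepsilon/20$ and $w_{uv}:=\min\{h_u,h_v\}/2$. By Lemma 3.2 and Claim 3.1, we can subsample the set $\{v:\theta_v\ge h_v/2\}$ to obtain a set $T$ that contains each vertex independently with probability exactly $\beta$.

Given $T$ and the $\theta_v$, each pair $f$ that meets $T$ is independently a candidate of time less than $z$ with probability at least $zw_f$. Subsample these pairs to probability exactly $zw_f$. Also pick each pair $f$ disjoint from $T$ with probability $zw_f$, using fresh randomness. The resulting set $\Gamma$ is independent of $T$ and contains each pair $f$ independently with probability $zw_f$.

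Call $e$ *good* if the following three events occur:
$$e\subseteq T,\qquad e\in\Gamma,\qquad A_e\notin\mathrm{span}\{A_f:f\in\Gamma\text{ meets }T\setminus e\}.$$
The third event depends only on $T\setminus e$ and $\Gamma\setminus\{e\}$, so the three events are independent. Every $f$ in the third event is a candidate of time less than $z$ and differs from $e$. Thus $e$ is good with probability at least $\beta^2zw_e\varphi_e(z)$.

Order the vertices with those of $T$ first, and order the pairs lexicographically. If $e\subseteq T$, every pair preceding $e$ meets $T\setminus e$. So the column of a good pair is outside the span of the columns of all earlier good pairs. There are therefore at most $\mathrm{rank}(A)\le rs$ good pairs, and
$$\sum_ew_e\varphi_e(z)\le\frac{rs}{\beta^2z}.$$
We also have $\sum_e1/w_e\le\sum_{uv}(2/h_u+2/h_v)\le2n\Phi$. By Cauchy–Schwarz and $\varphi_e\le1$,
$$\sum_e\varphi_e(z)\le\frac1\beta\sqrt{\frac{2rsn\Phi}z}.$$
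Integrating over $z\in[0,1]$ proves the lemma. ∎

*Proof of Theorem 1, parts 1 and 2.* Let $a_t$ be the value of $\Phi/n$ after round $t$. We have $a_0=2$. Also $a_t\le n+1\le2s$, so $a_t\le\sqrt{2sa_t}$. Lemmas 3.4 and 3.5 and Jensen's inequality now give $\mathbb E a_t\le\sqrt{\Lambda\,\mathbb Ea_{t-1}}$, where
$$\Lambda=\begin{cases}O(\rho^2\sigma/\varepsilon)=O(\rho^2\alpha s\log^2n)&\text{without sketches,}\\ O(\rho^2\sigma/\varepsilon+rs/\varepsilon^2)=O(\rho^2\alpha^2s\log^3n)&\text{with sketches.}\end{cases}$$
By induction,
$$\mathbb Ea_r\le2\Lambda^{1-2^{-r}}.\tag{2}$$

*Vertex cover.* Suppose that $\mathbb Ea_r\le n/100$. By Markov's inequality, more than $n^2/20$ pairs are exposed with probability at most $1/10$. By (1), $\mathsf{opt}(G)>n/(2\alpha)$ with probability at most $1/250$.

Outside these two events, a correct output has at most $n/2$ vertices, and its complement contains at least $n^2/20$ unexposed pairs. Condition on a history in which the complement has this many unexposed pairs, and reveal these pairs one at a time. By Lemma 3.2 and Claim 3.1, each is an edge with conditional probability at least $\varepsilon/(2n)$. The output is then a vertex cover with probability at most $e^{-\varepsilon n/40}\le e^{-5}$.

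With Claim 3.3, the success probability is at most $1/10+1/250+e^{-5}+o(1)<1/2$, a contradiction. Hence $\mathbb Ea_r>n/100$, and (2) gives $\Lambda=\Omega(\Psi_r)$.

*Matching.* The flagged edges form the random graph $G(n,1/(2n))$. With probability $1-o(1)$ it has $(1+o(1))n/(4e)\ge n/20$ isolated edges. So the output of a successful algorithm contains at least $n/(50\alpha)$ edges of $G$ in expectation, also in the modified execution.

At most $|O|$ of these edges are unflagged. By Lemma 3.2, each pair is flagged with probability $1/n$ at the moment it is exposed. So at most $\mathbb Ea_r/2$ flagged pairs are exposed in expectation. The unexposed pairs in the output include at most $1/2$ flagged pairs in expectation. Thus
$$\frac n{50\alpha}\le\frac n{500\alpha}+\frac{\mathbb Ea_r}2+\frac12 .$$
It follows that $\mathbb Ea_r\ge n/(100\alpha)$, and (2) gives $\Lambda=\Omega(\Psi_r/\alpha^2)$. ∎

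### 3.4 Tightness of the Lower Bound

The following algorithm combines the degree schedule of [3] with edge marking in the style of Israeli and Itai [14]. It processes the published loads sequentially, so its exact round count is a statement about our model and not about MPC.

*Proof of Theorem 1, part 3.* Let $\Delta_t:=n/(\alpha s)^{1-2^{-t}}$. Then
$$\Delta_0=n,\qquad\Delta_r\le1,\qquad\Delta_t^2=\frac{n\Delta_{t-1}}{\alpha s}.$$
We grow a matching. Before round $t$, the unmatched vertices will induce a graph of maximum degree at most $\Delta_{t-1}$.

In round $t$, let $k:=\lceil\Delta_t\rceil$. Draw $O(\log^2n)$ independent uniform $k$-colorings of the unmatched vertices, and load the subgraph induced by each color class onto its own machine. If $k=1$, extend the matching to a maximal one and output its vertices. If any machine is ever full, output $V$ instead.

For $k>1$, process the colorings one at a time. Suppose the current unmatched graph has maximum degree at most $d$, where $d>\Delta_t$. Take a fresh coloring, and mark each monochromatic edge of this graph independently with probability $k/(4d)\le1$. Add to the matching every marked edge that has no marked adjacent edge.

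Each edge is marked with probability $1/(4d)$, and these events are pairwise independent. So each edge is added with probability at least $\frac1{4d}(1-\frac{2d}{4d})=\frac1{8d}$. A vertex of degree above $d/2$ is therefore matched with probability at least $1/16$. With high probability, $O(\log n)$ colorings halve the degree bound, and $O(\log^2n)$ colorings reduce it to $\Delta_t$.

If $\mathsf{opt}(G)>n/\alpha$, either possible output is a $\max\{2,\alpha\}$-approximation. Otherwise, fix a vertex cover of size at most $n/\alpha$. With high probability, every color class contains $O(n/(\alpha k)+\log n)$ cover vertices, and each of them has $O(\Delta_{t-1}/k+\log n)$ neighbors in the class. Every class then spans
$$O\Big(\frac{n\Delta_{t-1}}{\alpha k^2}+n\log n\Big)=O(s\log n)$$
edges. So no machine is full, and we find a maximal matching. For $\alpha=1$, this second case always applies. ∎

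### 3.5 Extension to Arbitrary Broadcasts

We now prove Theorem 2, so $s=Bn$ and $\rho=B$. Define $d_{r+1}:=B^5$ and $d_i:=d_{i+1}^{11}$ for $i\le r$. By assumption, $d_1\le n^{1/4}$.

> **The layered graph.** There are $r+1$ independent layers on $V$. In layer $i$, each vertex is independently a *hub* with probability $1/d_i$. Each hub sends an arc to each other vertex independently with probability $d_i^3/n$. For matching, change the last layer so that every vertex is a hub and the arc probability is $1/n$. The edges are the pairs that carry an arc in some layer.

The *level-$i$ input* is $X=(X_v)_{v\in V}$, where $X_v$ records the hub statuses and outgoing arcs of $v$ in layers $i,\dots,r+1$. Its coordinates are independent.

A *level-$i$ algorithm* is a deterministic algorithm with $r+1-i$ rounds that runs on the graph of these layers. It has two additional powers:

* Its board initially holds *advice* $Z$. This may be any finitely valued random variable with $\mathbb I(Z;X)\le n/d_i^8$.
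* Its first-round broadcasts may have $(4i-3)B$ bits. This is at most $B^2$, because $r\le\log\log n$.

The algorithm in Theorem 2 is a level-$1$ algorithm with constant advice.

**Lemma 3.6.** *Let $i\le r$. For every level-$i$ algorithm there is a level-$(i+1)$ algorithm, on an extension of the same probability space, that produces the same output with probability at least $1-2/n$.*

*Proof.* Write
$$d:=d_i,\qquad p:=d^3/n,\qquad m:=(4i-3)B,\qquad\lambda:=2d_{i+1}^2 .$$
Call layer $i$ the *top layer*, and let $Y$ be the level-$(i+1)$ input. Let $G$ and $H$ be the graphs of $X$ and $Y$. Each pair is an edge of $H$ with probability at most $2\lambda/n$.

**Step 1: an independent copy.** By Fact 2.2, there is a copy $\tilde X$ of $X$ that is independent of $Z$ and differs from $X$ at no more than $n/d^4$ vertices in expectation. Define $\tilde Y,\tilde G,\tilde H$ from $\tilde X$, and let $C$ be its set of top-layer hubs.

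The advice $Z$ determines the first-round lists $F_j$. It also determines the function $f_v$ that each vertex $v$ applies to its neighborhood. Let $\ell:=\lceil\sigma n/d^2\rceil\le64B^2n^2/d^2$. Let $Q_j$ consist of the first $\ell$ pairs of $F_j$, or all of them if there are fewer, and let $Q:=\bigcup_jQ_j$. Since $|Q_j|\le\min\{\ell,|U_j|^2\}\le|U_j|\sqrt\ell$, we have
$$|Q|\le8B^2n^2/d.\tag{3}$$
Any $\ell$ pairs carry at least $\sigma$ top-layer arcs in expectation. By Fact 2.1, with probability at least $1-1/n$, the load of every machine $j$ on $\tilde G$ lies in $Q_j$.

Let $P$ consist of $Z$, $C$, and the top-layer arcs of $\tilde X$ that lie on pairs of $Q$ or inside $C$. Then $P$ is independent of $\tilde Y$. For $v\notin C$, let $N_v$ be its set of top-layer in-neighbors in $\tilde X$, and let $S_v$ be its neighborhood in $\tilde H$. Given $(P,\tilde Y)$, the sets $N_v$ are independent, and their laws $\nu_v$ depend only on $P$.

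Write $\tilde M_v$ for the first message of $v$ on $\tilde G$. For $v\notin C$ we have $\tilde M_v=f_v(N_v\cup S_v)$.

**Step 2: the top layer hides the others.** For $v\notin C$, let $\delta_v:=\mathrm{TV}(f_v(N\cup S_v),f_v(N))$. Here $N\sim\nu_v$, while $P$ and $\tilde Y$ are held fixed.

**Claim 3.7.** $\ \mathbb E\sum_{v\notin C}\delta_v=O(\lambda B^2n/d)$.

*Proof.* Fix $v$, and condition on $Z$ and on $v\notin C$. Let $Q(v):=\{u:uv\in Q\}$. Under $\nu_v$, the set $N\cap Q(v)$ is fixed, and each $u\in C\setminus Q(v)$ belongs to $N$ independently with probability $p$.

Fix a set $S\subseteq V\setminus\{v\}$. For $u\notin Q(v)\cup\{v\}$, define
$$\gamma_u:=\mathrm{TV}\big(f_v(N\cup S\cup\{u\}),\ f_v((N\setminus\{u\})\cup S)\big).$$
This is a function of $(\tilde X_w)_{w\ne u}$, so it is independent of the event $u\in C$.

Fix $P$ and $u\in C\setminus Q(v)$. By Pinsker's inequality, the mutual information between $f_v(N\cup S)$ and the indicator of $u\in N$ is at least $2p(1-p)\gamma_u^2\ge p\gamma_u^2$. These indicators are independent and the message has $m$ bits. Therefore $\sum_{u\in C\setminus Q(v)}p\gamma_u^2\le m$.

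Taking expectations gives $\sum_u\mathbb E\gamma_u^2\le md/p\le B^2n/d^2$. By Cauchy–Schwarz, $\sum_u\mathbb E\gamma_u\le Bn/d$.

The law of $f_v(N\cup S)$ is a mixture of the two laws compared in $\gamma_u$. Using the trivial bound of $1$ for $u\in Q(v)$, we obtain, for every fixed $S$,
$$\sum_{u\ne v}\mathbb E\,\mathrm{TV}\big(f_v(N\cup S\cup\{u\}),f_v(N\cup S)\big)\le n\kappa_v,\qquad\kappa_v:=\frac Bd+\frac{|Q(v)|}n .$$

The set $S_v$ is independent of $P$ and is uniform given its size. If $|S_v|\le n/2$, insert its elements in random order. Each new element is uniform among at least $n/2$ vertices, so it adds at most $2\kappa_v$ to the expected distance. If $|S_v|>n/2$, then $2\kappa_v|S_v|\ge1$, so the same total bound holds trivially.

Hence $\mathbb E\delta_v\le2\kappa_v\,\mathbb E|S_v|\le4\lambda\kappa_v$. By (3), $\sum_v\kappa_v\le17B^2n/d$, which proves the claim. ∎

**Step 3: the new advice.** Given $(P,\tilde Y)$, we may regard the sets $N_v$ as generated in the following way, independently for each $v\notin C$.

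1. Draw $(\tilde M_v,M_v^0)$ from an optimal coupling of $f_v(N\cup S_v)$ and $f_v(N)$. The two values differ with probability $\delta_v$.
2. Independently draw an infinite sequence $R_v$ of independent samples from $\nu_v$.
3. Let $N_v$ be the first entry of $R_v$ that satisfies $f_v(N_v\cup S_v)=\tilde M_v$, and let $J_v$ be its index.

This gives $N_v$ the law $\nu_v$, so it preserves the joint law of $(Z,\tilde X)$. We adjoin the new variables to the probability space using their conditional law given $(Z,\tilde X)$.

A message of probability $\pi$ has expected waiting time $1/\pi$, so $\mathbb EJ_v\le2^m$. With probability at least $1-1/n$, every $J_v$ is at most $2^mn^2$.

Let $W$ consist of $P$, all the $M_v^0$, and the first $2^mn^2$ entries of each $R_v$. The law of $W$ given $(P,\tilde Y)$ depends only on $P$. Thus *$W$ is independent of $\tilde Y$.*

Let the *correction* $K$ list the following items:

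(a) each $v$ with $X_v\ne\tilde X_v$, its hub statuses and arcs in both inputs, and the edges of $G\triangle\tilde G$ and of $H\triangle\tilde H$;

(b) the edges of $\tilde H$ that lie in $Q$ or meet $C$;

(c) the message $\tilde M_v$ for each $v\in C$, and for each $v\notin C$ with $\tilde M_v\ne M_v^0$;

(d) the first-round messages on $G$ that differ from those on $\tilde G$, and the symmetric difference of each machine's first-round loads on the two graphs.

We bound the expected number of items of each type.

* The number of arcs in $X_v$ or in $\tilde X_v$ is dominated by a sum of independent indicators with mean at most $2d^3$. It exceeds $12d^3$ with probability at most $n^{-12}$. So (a) has $O(d^3\cdot n/d^4)=O(n/d)$ items.
* The graph $\tilde H$ is independent of $(Q,C)$, and $\mathbb E|C|=n/d$. By (3), type (b) has $O(\lambda B^2n/d)$ items.
* By Claim 3.7, type (c) has $O(\lambda B^2n/d)$ items.
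* Changing one edge affects at most two messages and $B$ lists, and changes each affected load by at most two edges. So (d) has $O(Bn/d)$ items.

Each item takes $O(B^2)$ bits in a prefix-free encoding. Hence $\mathbb H(K)=O(\lambda B^4n/d)$.

The new advice is $Z':=(W,K)$. By (a), $Y$ is a function of $(\tilde Y,K)$. Therefore
$$\mathbb I(Z';Y)\le\mathbb I(W;\tilde Y,K)+\mathbb H(K)\le2\,\mathbb H(K)=O\Big(\frac{B^4}{d_{i+1}}\Big)\cdot\frac n{d_{i+1}^8}\le\frac n{d_{i+1}^8},$$
where the last step uses $d_{i+1}\ge B^5$.

**Step 4: the simulation.** Assume that each load on $\tilde G$ lies in its prefix $Q_j$, and that $J_v\le2^mn^2$ for all $v\notin C$. This fails with probability at most $2/n$, and in that case the new algorithm may behave arbitrarily.

From $P$ and (b), the advice $Z'$ determines the edges of $\tilde G$ in $Q$, and hence all first-round loads on $\tilde G$. From (c) and the $M_v^0$, it determines every $\tilde M_v$. With (d), it determines the whole first round on $G$. If that was the only round, we are done.

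Otherwise, the new algorithm runs on $H$ and uses its first round to simulate the old second round.

* *Vertices outside $C$.* Such a vertex $v$ obtains $S_v$ from its neighborhood in $H$ and (a). It finds $J_v$ and $N_v$ in the public list $R_v$. It now knows its neighborhood in $\tilde G$, and by (a) its neighborhood in $G$. It broadcasts $J_v$ together with its old second-round message. This takes at most $m+\lceil2\log n\rceil+B\le m+4B$ bits.
* *Vertices in $C$.* The indices $J_v$ and the advice determine the top layer of $\tilde X$, and by (a) the top layer of $X$. With (a) and (b), they also determine the neighborhood in $G$ of every vertex of $C$. So the old second-round messages of these vertices can be computed from the board when the round ends.
* *Machines.* The old second-round lists are submitted on $H$. The graph $G$ is the union of $H$ and the top layer. So the first $s$ edges of $G$ on a list are determined by the top layer and the first $s$ edges of $H$ on that list.

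The top layer of $X$ is now public. In each later round, every vertex knows its neighborhood in $G$, and the loads are converted as above. Each remaining round therefore takes one round with $B$-bit broadcasts. ∎

*Proof of Theorem 2.* Apply Lemma 3.6 for $i=1,\dots,r$. With probability $1-o(1)$, the original output equals the output of a level-$(r+1)$ algorithm. That algorithm has no rounds, so its output is a function of its advice $Z$.

Let $X$ now denote the last layer, and let $d:=B^5$. By Fact 2.2, there is a copy $\tilde X$, independent of $Z$, such that the set $D:=\{v:X_v\ne\tilde X_v\}$ satisfies $\mathbb E|D|\le n/d^4$.

*Vertex cover.* The hubs of all layers form a vertex cover of expected size at most $2n/B^5$. So with probability $1-o(1)$, every $B$-approximate cover has at most $n/2$ vertices.

Let $I$ be the complement of the output, and condition on a value of $Z$ for which $|I|\ge n/2$. In $\tilde X$, each $v\in I$ independently has an arc into $I$ with probability at least $1/(2d)$. With probability $1-o(1)$, there are at least $n/(8d)$ such vertices. If the output is a vertex cover, all of them belong to $D$. But $\Pr(|D|\ge n/(8d))\le8/d^3$. The success probability is therefore $o(1)$.

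*Matching.* With probability $1-o(1)$, the last layer on its own has $(1+o(1))e^{-4}n\ge n/100$ isolated edges. These form a matching of the input graph.

Every output edge from the first $r$ layers meets a hub of those layers, so there are at most $2n/B^5$ such edges in expectation. The output is independent of $\tilde X$, so at most one of its pairs carries an arc of $\tilde X$ in expectation. Every other output edge from the last layer meets $D$. The expected number of true edges in the output is thus at most
$$2n/B^5+1+n/d^4=o(n/B).$$
By Markov's inequality, the success probability is again $o(1)$. ∎
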